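# A ONE-COLUMN PROOF OF THE ERROR FORMULA FOR CONVEX MIMO DETECTION WITH NON-VANISHING RESIDUAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the formula of Abbasi, Salehi and Hassibi for the limiting symbol error probability of convex-relaxation detection, with an i.i.d. complex Gaussian channel and Gaussian noise. The formula involves a scalar minimization. We prove it for every constellation and every closed convex relaxation, bounded or not, provided that the scalar minimum is attained and positive. The original statement omits positivity, and an example shows that it is false without it. We do not settle the borderline case of a zero minimum. Our condition holds at every finite SNR above the recovery threshold, which covers the original PSK and QAM applications. The proof removes one column of the channel matrix and uses no universality theorem, Gaussian comparison inequality or message passing.

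## 1. INTRODUCTION

A multiple-input multiple-output (MIMO) receiver observes $y=Ax_0+z$ and must determine $x_0$, whose entries belong to a constellation $\mathcal D\subset\mathbb C$. A common substitute for exhaustive search is to solve least squares with each entry confined to a convex set $S\supset\mathcal D$, and then to round. We are concerned with the symbol error probability of this detector in large systems.

For real constellations it was computed in [2, 3] with the convex Gaussian min-max theorem (CGMT). That theorem needs independent real entries, whereas the real form of a complex matrix contains each entry twice. Abbasi, Salehi and Hassibi [1] gave the complex formula and outlined a proof in four stages: add a ridge penalty, pass to a real i.i.d. matrix by Lindeberg's method, remove the penalty by restricted isometry, and apply the CGMT.

Comparison theorems for matrix variables offer a second route, since a complex vector can be encoded as a real matrix with two columns. One was proposed in [4]. The paper [5] gives counterexamples to its general statement and proves an asymptotic version, and [6, 7] prove related comparisons. On this route one must establish the comparison, solve its auxiliary problem, and pass from optimal values to the discontinuous error count.

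We prove the formula directly. One lemma describes how the residual $r$ responds to a single column of $A$. Pairing the identity $z-r=A(\tilde x-x_0)$ with $r$ and with $z$ then gives two equations that determine the limit. Complex entries cost only two one-line symmetry observations. We assume that the scalar problem of [1] has a positive minimum, which keeps the residual from vanishing. Remark 3 shows that this assumption cannot be dropped.

The closest earlier work is by Hu and Lu [8]. They remove a column for the real box relaxation, find the curvature coefficient that appears in our Lemma 4.1, and identify its limit through the CGMT. The leave-one-out analysis of [9] obtains its equations by removing both rows and columns. The corrected correlation in (12) is the de-biasing statistic studied by Bellec and Zhang [10]. Averaging over exchangeable coordinates is a standard cavity device [11], and the temporary ridge also appears in [1]. Han [12] identified the role of a non-vanishing residual for real designs. To our knowledge, the new steps are the change-of-measure proof of Lemma 4.1 and the closure of the equations from one column alone.

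## 2. PROBLEM SETUP

**Notations** The imaginary unit is $j$. We identify $\mathbb C^k$ with $\mathbb R^{2k}$ and write $\langle u,v\rangle=\mathrm{Re}\,u^*v$. The law $\mathcal N_{\mathbb C}(0,\sigma^2)$ is circular Gaussian with total variance $\sigma^2$. Throughout, $H_{\mathbb C}\sim\mathcal N_{\mathbb C}(0,2)$ and $Z\sim\mathcal N_{\mathbb C}(0,1)$ are independent of the symbol $X\sim p_X$. Projection onto a closed convex set $S$ is $\mathcal P_S$. We write "w.h.p." for "with probability tending to one", and $O_P$, $o_P$ for orders in probability.

**Setup** The observation is
$$y=Ax_0+z\in\mathbb C^m, \tag{1}$$
where $A\in\mathbb C^{m\times n}$, $z$ and $x_0$ are independent. Their entries are i.i.d., with laws $\mathcal N_{\mathbb C}(0,1/n)$, $\mathcal N_{\mathbb C}(0,\sigma^2)$ and a law $p_X$ on $\mathcal D$, respectively.

**Estimator** The Convex Decoder Algorithm (CDA) of [1] computes
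$$\tilde x\in\arg\min_{x\in S^n}\frac1{2m}\|y-Ax\|^2 \tag{2}$$
and rounds each entry to the nearest point of $\mathcal D$. If (2) has no minimizer, $\tilde x$ is arbitrary.

**Symbol error probability** Let $S_x$ consist of the points of $S$ that are strictly closer to $x$ than to any other point of $\mathcal D$. As in [1],
$$P_e=\frac1n\sum_{i=1}^n\mathbb P\big(\tilde x_i\notin S_{x_{0,i}}\big). \tag{3}$$

**Assumptions** The set $\mathcal D$ has no accumulation points, and $S\supset\mathcal D$ is closed and convex. The noise level $\sigma>0$ is fixed, and $m/n\to\delta\in(0,\infty)$. The symmetry assumptions of [1] on $S$ and $p_X$ are not needed.

### 2.1. Modulations

The examples of [1] are the following. For $N$-PSK, $\mathcal D$ is the set of $N$-th roots of unity, and $S$ is either the unit disc (circular relaxation, CR) or the convex hull of $\mathcal D$ (CHR). For $N^2$-QAM, $\mathcal D$ is an $N\times N$ square grid and $S$ is its convex hull (box relaxation).

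## 3. MAIN RESULT

**Theorem 3.1.** *(Error probability of the CDA) Under the assumptions of Section 2, let*
$$F(\tau)=\frac{\delta-1}{2\tau\delta}+\frac{\sigma^2\tau}{4}+\frac\tau4\,\mathbb E\,\mathrm{dist}^2\Big(X+\frac{H_{\mathbb C}}{\tau\sqrt\delta},\,S\Big). \tag{4}$$
*Suppose that $F$ attains its minimum over $\tau>0$ at $\tau^*$, and that $F(\tau^*)>0$. Then (2) has a minimizer w.h.p., its optimal value tends to $F(\tau^*)^2$ in probability, and for every measurable choice of minimizer,*
$$\lim_{n\to\infty}P_e=\mathbb P\Big(\mathcal P_S\Big(X+\frac{H_{\mathbb C}}{\tau^*\sqrt\delta}\Big)\notin S_X\Big). \tag{5}$$

**Remark 1.** (A convex form of (4)) Put $C=S-X$ and $\gamma=\sqrt{2/\delta}/\tau$, so that $H_{\mathbb C}/(\tau\sqrt\delta)$ has the law of $\gamma Z$. Expanding the square gives
$$f(\gamma):=\sqrt{2\delta}\,F(\tau)=\frac{\delta\gamma}2+\frac{\sigma^2}{2\gamma}+\mathbb E\min_{\omega\in C}\Big\{\frac{|\omega|^2}{2\gamma}-\langle Z,\omega\rangle\Big\}. \tag{6}$$
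Since $|\omega|^2/\gamma$ is jointly convex and $\sigma>0$, the function $f$ is strictly convex. Hence $\tau^*$ is unique whenever it exists. The inner minimizer is $\mathcal P_C(\gamma Z)$, of modulus at most $\gamma|Z|$, and
$$f'(\gamma)=\frac\delta2-\frac{\sigma^2+\mathbb E|\mathcal P_C(\gamma Z)|^2}{2\gamma^2}. \tag{7}$$
We write $\gamma^*$ for the minimizer of $f$, and $f^*=f(\gamma^*)$.

**Remark 2.** (When the hypothesis holds) Let $T_x$ be the tangent cone of $S$ at $x$, and set $\delta^*=1-\mathbb E\,\mathrm{dist}^2(Z,T_X)$. Since $C\subset T_X$,
$$f(\gamma)\ge\frac{(\delta-\delta^*)\gamma}2+\frac{\sigma^2}{2\gamma}.$$
So for $\delta>\delta^*$ the minimum is attained and positive, for every $\sigma>0$.

**Remark 3.** (Positivity cannot be dropped) Theorem 3.1 of [1] asks only that (4) have a unique minimizer. This is not enough. Take equiprobable symbols $\pm1\pm j$, the box relaxation, and any $\sigma>0$. As $S$ is bounded, $f$ tends to infinity at both ends of $(0,\infty)$. Thus $\tau^*$ exists and is unique, and the right side of (5) is positive.

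Let $B\in\mathbb R^{2m\times n}$ stack the real and imaginary parts of $A$. Dvoretzky's theorem for $\ell_1^n$, in its Gaussian form [13, Ch. 11], gives absolute constants $c,\delta_0>0$ such that, for $\delta<\delta_0$, w.h.p. $\|B^{\mathsf T}u\|_1\ge c\sqrt n\|u\|$ for all $u$. By duality, every $\zeta\in\mathbb C^m$ then equals $Av$ for a real $v$ with $\|v\|_\infty\le\|\zeta\|/(c\sqrt n)$.

Choose $\zeta=z+Ax_0/2$, for which $\|\zeta\|^2/n\to\delta(\sigma^2+1/2)$. For small $\delta$ we obtain $\|v\|_\infty<1/2$ w.h.p. Then $x_0/2+v$ lies in $S^n$, fits $y$ exactly, and has no symbol errors. So (5) fails for this minimizer of (2).

Here (6) shows that $F(\tau^*)<0$ for small $\delta$. **The borderline case $F(\tau^*)=0$ is not decided in this paper.** Since $F$ increases strictly with $\sigma$, it occurs for at most one noise level once the other parameters are fixed, and never when $\delta>\delta^*$.

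### 3.1. N-PSK Constellation

For a wedge $T$ of opening angle $\alpha\le\pi$, integration in polar coordinates gives $1-\mathbb E\,\mathrm{dist}^2(Z,T)=\frac14+\frac\alpha{2\pi}$. The angle is $\pi$ for CR and $\pi-2\pi/N$ for CHR. Thus (5) holds at every finite SNR when $\delta>3/4$ for CR, and when $\delta>3/4-1/N$ for CHR. These are the recovery thresholds of [1].

### 3.2. N²-QAM Constellation

Interior, edge and corner symbols contribute $1$, $3/4$ and $1/2$ to $\delta^*$. For equiprobable symbols the average is $(N-1)/N$. So (5) holds at every finite SNR when $\delta>(N-1)/N$, which is again the threshold of [1].

## 4. PROOF

Besides elementary convexity and Rademacher's theorem, we use three standard Gaussian facts. The third is needed only for unbounded $S$.

- **(G1)** If $g\sim\mathcal N(0,I_d)$ and $h:\mathbb R^d\to\mathbb R^d$ is Lipschitz, then $\mathbb E(\langle g,h(g)\rangle-\mathrm{div}\,h(g))^2=\mathbb E\|h(g)\|^2+\mathbb E\,\mathrm{tr}(Dh(g)^2)$. This is Gaussian integration by parts applied twice [14; 10, Prop. 2.1].
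- **(G2)** There is a constant $M=M(\delta)$ such that $\|A\|\le M$ w.h.p. [13, Ch. 4].
- **(G3)** If $\varphi$ is 1-Lipschitz and $\varphi(z)$ has median $\mu$, then $\mathbb P(\varphi(z)\le\mu-t)\le e^{-t^2/\sigma^2}$ for $t>0$ [13, Ch. 5].

Put $w=x-x_0$, $C_i=S-x_{0,i}$ and $\mathcal C=\prod_iC_i$. Each $C_i$ contains $0$. For $\epsilon\ge0$ consider
$$\min_{w\in\mathcal C}\ \|z-Aw\|^2+\epsilon\|w\|^2, \tag{8}$$
which is equivalent to (2) when $\epsilon=0$. For a minimizer $w$ with residual $r=z-Aw$, define
$$\theta_n=(\beta_n,s_n)=\Big(\frac{\langle z,r\rangle}{n\sigma^2},\ \frac{\|r\|}{\sqrt n}\Big).$$
Optimality of $w$ along the segment to $0$ gives
$$\epsilon\|w\|^2\le\langle r,Aw\rangle,\qquad\text{and hence}\qquad s_n^2\le\sigma^2\beta_n\le\|z\|^2/n. \tag{9}$$
We express one coordinate of $w$ through $\theta_n$, find equations for $\theta_n$ when $\epsilon>0$, and then let $\epsilon\to0$.

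### 4.1. Removing one column

**Lemma 4.1.** *Let $\psi:\mathbb C^m\to\mathbb R$ have a 1-Lipschitz gradient $R$ with $R(0)=0$, and put $b(\zeta)=\langle\zeta,R(\zeta)\rangle/(n\sigma^2)$. Let $a\sim\mathcal N_{\mathbb C}(0,I_m/n)$, $z$ and $\psi$ be independent. For every fixed $L$,*
$$\sup_{\omega\in\mathbb C,\ |\omega|\le L}\big|a^*R(z-a\omega)-a^*R(z)+b(z)\,\omega\big|=o_P(1).$$

*Proof.* Condition on $\psi$. All bounds below are uniform in it. The expression is Lipschitz in $\omega$ with constant $\|a\|^2+|b(z)|=O_P(1)$, so it suffices to treat a fixed $\omega$. Almost everywhere, $\psi$ has a Hessian $Q(\zeta)$, which is a symmetric real $2m\times2m$ matrix of norm at most one. Set
$$\Delta(\zeta)=a^*\,Q(\zeta)(a\omega)-b(\zeta)\,\omega .$$

Given $z$, the real and imaginary parts of $a^*Q(z)(a\omega)$ are Gaussian quadratic forms with variance $O(1/n)$. Multiplication by $j$ is a skew-symmetric matrix $J$, so $\mathrm{tr}(QJ)=0$. The conditional mean of $a^*Q(z)(a\omega)$ is therefore $\omega\,\mathrm{tr}\,Q(z)/(2n)$. Also, (G1) with $g=\sqrt2z/\sigma$ and $h(g)=\sqrt2R(z)/\sigma$ gives $\mathbb E(2nb(z)-\mathrm{tr}\,Q(z))^2\le4m$. Together these yield $\mathbb E|\Delta(z)|^2=O(1/n)$.

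Now let $t\in[0,1]$. Given $a$, the law of $z-ta\omega$ has a density with respect to that of $z$, whose second moment is $\exp(2t^2|\omega|^2\|a\|^2/\sigma^2)$. For large $n$, the mean of this over $a$ is at most $(1-2|\omega|^2/(n\sigma^2))^{-m}=O(1)$. By Cauchy–Schwarz,
$$\mathbb E|\Delta(z-ta\omega)|=O(n^{-1/2})\quad\text{uniformly in }t.$$
By Fubini's theorem, almost surely $R$ is differentiable at $z-ta\omega$ for almost every $t$. Hence
$$a^*R(z)-a^*R(z-a\omega)=\int_0^1\Delta(z-ta\omega)\,dt+\omega\int_0^1b(z-ta\omega)\,dt .$$
The first integral is $o_P(1)$. The second is $b(z)+o_P(1)$, because $|b(\zeta)-b(z)|\le\|\zeta-z\|(\|\zeta\|+\|z\|)/(n\sigma^2)$. ∎

We apply the lemma to the first column $a$ of $A$ and to
$$\psi(\zeta)=\tfrac12\inf\big\{\|\zeta-Aw\|^2+\epsilon\|w\|^2:\ w\in\mathcal C,\ w_1=0\big\}.$$
This function is independent of $(a,z,x_{0,1})$. It is half the squared distance from $(\zeta,0)$ to the convex set of such pairs $(Aw,\sqrt\epsilon\,w)$, which contains the origin. So its gradient $R$ is monotone and 1-Lipschitz, $R(0)=0$, and $R(\zeta)$ is the residual of any minimizer. In particular, every minimizer of (8) satisfies $r=R(z-aw_1)$.

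Let $r^0=R(z)$, and form $\theta^0=(\beta^0,s^0)$ from $r^0$ as $\theta_n$ was formed from $r$. Put $u=r^0/\|r^0\|$, or a fixed unit vector if $r^0=0$, and let $Z=\sqrt n\,a^*u$. Then $a^*r^0=s^0Z$. The variable $Z$ is $\mathcal N_{\mathbb C}(0,1)$ and is independent of $z$, $x_0$ and the other columns.

Suppose that $w_1=O_P(1)$. Then $\|r-r^0\|\le\|a\||w_1|=O_P(1)$, and Lemma 4.1 gives
$$\theta_n-\theta^0=o_P(1),\qquad a^*r=s^0Z-\beta^0w_1+o_P(1). \tag{10}$$
The optimality condition for the first coordinate is
$$\langle a^*r-\epsilon w_1,\ \omega-w_1\rangle\le0\qquad\text{for all }\omega\in C_1. \tag{11}$$
Whenever $\beta^0+\epsilon>0$, it can be written as
$$w_1=\mathcal P_{C_1}(v),\qquad v:=\frac{a^*r+\beta^0w_1}{\beta^0+\epsilon}=\frac{s^0Z+o_P(1)}{\beta^0+\epsilon}. \tag{12}$$

### 4.2. The two equations

For $\theta=(\beta,s)\in(0,\infty)^2$ and $\epsilon\ge0$, let
$$W=\mathcal P_C\Big(\frac{sZ}{\beta+\epsilon}\Big),\qquad p=\mathbb E\langle Z,W\rangle\ge0,\qquad q=\mathbb E|W|^2 .$$
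Both $p$ and $q$ are continuous in $(\theta,\epsilon)$. Let $\Sigma_\epsilon$ be the set of $\theta$ with $s^2\le\sigma^2\beta$ that solve
$$\sigma^2\beta-s^2=sp-\beta q,\qquad\qquad\delta-\beta=\frac{\beta p}{s}. \tag{13}$$

**Lemma 4.2.** *Fix $\epsilon>0$. Then $\theta_n$ is tight, and each of its subsequential limits in law lies in $\Sigma_\epsilon$ almost surely.*

*Proof.* Tightness follows from (9). So does $\|w\|\le\|A\|\|r\|/\epsilon$, whence $\|z\|\le(1+\|A\|^2/\epsilon)\|r\|$. By (G2) and (9), any limit $\theta$ has $0<s^2\le\sigma^2\beta$.

By (11) with $\omega=0$ and the monotonicity of $R$,
$$\epsilon|w_1|^2\le\langle a^*r,w_1\rangle\le\langle a^*r^0,w_1\rangle .$$
Thus $|w_1|\le s^0|Z|/\epsilon$ and $|a^*r|\le s^0|Z|+\|a\|^2|w_1|$. As $s^0\le\|z\|/\sqrt n$, every moment of $w_1$, $a^*r$ and $a^*z$ is bounded in $n$. So (10) and (12) apply, and their errors may be dropped inside the expectations below. In particular, $w_1$ may be replaced by $W^0=\mathcal P_{C_1}(s^0Z/(\beta^0+\epsilon))$.

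Pair $z-r=\sum_ia_iw_i$ with $r$ and with $z$, where the $a_i$ are the columns of $A$:
$$\sigma^2\beta_n-s_n^2=\frac1n\sum_i\langle a_i^*r,w_i\rangle,\qquad\frac{\|z\|^2}n-\sigma^2\beta_n=\frac1n\sum_i\langle a_i^*z,w_i\rangle. \tag{14}$$
Multiply by $\chi(\theta_n)$, where $\chi$ is continuous with compact support in $(0,\infty)^2$, and take expectations. The minimizer is unique and $\theta_n$ is invariant under relabelling the coordinates, so all $n$ summands have the same expectation. Up to $o(1)$, the two right sides become
$$\mathbb E\big[\chi(\theta^0)\langle s^0Z-\beta^0W^0,W^0\rangle\big]\qquad\text{and}\qquad\mathbb E\big[\chi(\theta^0)\langle a^*z,W^0\rangle\big].$$

Integrate over $a$ and $x_{0,1}$ first. The first inner product gives $sp-\beta q$, evaluated at $\theta^0$. For the second, decompose $z$ along $u$:
$$a^*z=\kappa Z+Y,\qquad\kappa=u^*z/\sqrt n,\qquad\mathrm{Re}\,\kappa=\sigma^2\beta^0/s^0 .$$
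Conditionally, $Y$ is centred and independent of $Z$, so it contributes nothing. Nor does $\mathrm{Im}\,\kappa$. Indeed, for $t>0$ the quantity $\mathbb E\,\mathrm{dist}^2(e^{j\phi}tZ,C)$ does not depend on $\phi$, and its derivative at $\phi=0$ is $-2t\,\mathbb E\langle jZ,\mathcal P_C(tZ)\rangle$. The second inner product therefore gives $\sigma^2\beta p/s$, evaluated at $\theta^0$.

Pass to the limit, using $\|z\|^2/n\to\delta\sigma^2$. For each equation in (13), the difference $E(\theta)$ of its two sides satisfies $\mathbb E[\chi(\theta)E(\theta)]=0$ for every $\chi$. Hence $E(\theta)=0$ almost surely. ∎

**Lemma 4.3.** *Under the hypothesis of Theorem 3.1, every point of $\Sigma_\epsilon$ has $s\ge f^*$. As $\epsilon\to0$, the set $\Sigma_\epsilon$ shrinks to $\theta^*=(f^*/\gamma^*,f^*)$.*

*Proof.* With $\gamma=s/\beta$, the system (13) reads
$$s=\delta\gamma-p,\qquad\delta\gamma^2=\sigma^2+q .$$
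Since $W\in C$, formula (6) gives
$$s=\frac{\delta\gamma}2+\frac{\sigma^2+q}{2\gamma}-p\ \ge\ f(\gamma)\ \ge\ f^*>0. \tag{15}$$
Also $\beta\le\delta$, because $p\ge0$. So every $\Sigma_\epsilon$ lies in the compact set $\{s\ge f^*,\ s^2/\sigma^2\le\beta\le\delta\}$, and any limit point as $\epsilon\to0$ belongs to $\Sigma_0$.

For $\epsilon=0$ we have $W=\mathcal P_C(\gamma Z)$. Then the first inequality in (15) is an equality, and $f'(\gamma)=0$ by (7). Thus $\gamma=\gamma^*$ and $s=f^*$. ∎

### 4.3. The size of the solution

The next lemma is trivial for bounded $S$. In general, the idea is that a heavy block of coordinates acts as noise, which the other coordinates cannot fit.

**Lemma 4.4.** *Under the hypothesis of Theorem 3.1, there is a constant $\lambda$ such that w.h.p. every $w\in\mathcal C$ with $\|z-Aw\|\le\|z\|$ has $\|w\|\le\lambda\sqrt n$. In particular, (2) has a minimizer w.h.p.*

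*Proof.* Put $c=f^*/4$, and fix an integer $k$ with $(4/k)\log(1+2M\sigma/c)<c^2/\sigma^2$. Split the coordinates into $k$ blocks of size at most $2n/k$. For a block $I$, let
$$K_I=\{Aw:\ w\in\mathcal C,\ w_I=0,\ \|w\|^2\le k\sigma^2n\}.$$
The value of (8) is at most $\mathrm{dist}^2(z,K_I)+\epsilon k\sigma^2n$. By Lemmas 4.2 and 4.3, it is at least $n((f^*)^2-o_P(1))$. Taking $\epsilon$ small shows that $\mathrm{dist}(z,K_I)\ge3c\sqrt n$ w.h.p. Hence, w.h.p., the conditional median of this distance given $K_I$ is at least $3c\sqrt n$.

Let $\xi$ be a fixed vector supported on $I$ with $\|\xi\|=\sigma\sqrt n$. Then $-A\xi$ has the law of $z$ and is independent of $K_I$. On the event just described, (G3) gives
$$\mathbb P\big(\mathrm{dist}(-A\xi,K_I)\le2c\sqrt n\ \big|\ K_I\big)\le e^{-c^2n/\sigma^2}.$$
The sphere of such $\xi$ has a $(c\sqrt n/M)$-net with at most $(1+2M\sigma/c)^{4n/k}$ points. By a union bound and (G2), w.h.p. $\mathrm{dist}(-A\xi,K_I)\ge c\sqrt n$ for all $I$ and all such $\xi$.

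Now take $w\in\mathcal C$ with $\|w\|^2\ge k\sigma^2n$. Let $I$ maximize $\|w_I\|$, and put $t=\sigma\sqrt n/\|w_I\|\le1$. Then $A(tw_{I^c})\in K_I$, and the choice $\xi=tw_I$ gives $t\|Aw\|\ge c\sqrt n$. Therefore $\|Aw\|\ge c\|w\|/(\sigma\sqrt k)$. If $\|z-Aw\|\le\|z\|$, then $\|Aw\|\le2\|z\|\le3\sigma\sqrt{\delta n}$ w.h.p., which proves the bound. A minimizer exists by compactness. ∎

### 4.4. Proof of Theorem 3.1

Let $w=\tilde x-x_0$, with residual $r$, and let $r^\epsilon$ be the residual of (8) for $\epsilon>0$. Optimality in the two problems and Lemma 4.4 give, w.h.p.,
$$\|r^\epsilon-r\|^2\le\|r^\epsilon\|^2-\|r\|^2\le\epsilon\|w\|^2\le\epsilon\lambda^2n .$$
Let $n\to\infty$ and then $\epsilon\to0$. By Lemmas 4.2 and 4.3, the pair $\theta_n$ of the unpenalized problem tends to $\theta^*$ in probability. In particular $\|r\|^2/(2m)\to(f^*)^2/(2\delta)=F(\tau^*)^2$.

Relabel the columns of $A$ and the entries of $x_0$ and $\tilde x$ by an independent uniform permutation. The law of $(A,z,x_0)$ is unchanged, and now $P_e=\mathbb P(\tilde x_1\notin S_{x_{0,1}})$. Moreover, $w_1=O_P(1)$ by Lemma 4.4 and Markov's inequality. So (10) and (12) apply with $\epsilon=0$, and they give, w.h.p.,
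$$\tilde x_1=\mathcal P_S(x_{0,1}+v),\qquad v=\gamma^*Z+o_P(1), \tag{16}$$
with $Z$ independent of $x_{0,1}$.

It remains to check that, for $x\in\mathcal D$, the indicator of $\{\mathcal P_S(\zeta)\notin S_x\}$ is locally constant at almost every $\zeta\in\mathbb C$. This is clear if $\mathcal P_S(\zeta)$ lies on no perpendicular bisector of two points of $\mathcal D$.

Such a bisector $\ell$ strictly separates two points of the convex set $S$, so it meets $\partial S$ in at most two points. If $\mathcal P_S(\zeta)\in\ell$, then either $\zeta\in\ell$, or $\zeta$ lies in the fibre of $\mathcal P_S$ over one of those points. A fibre is convex, so its boundary is a null set, and $\mathcal P_S$ is constant on its interior. There are countably many bisectors, so the indicator is indeed locally constant almost everywhere.

Since $Z$ has a density, (16) and the continuous mapping theorem yield $P_e\to\mathbb P(\mathcal P_S(X+\gamma^*Z)\notin S_X)$. This is (5). ∎
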